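# The Price of an Unknown Representation for Pure Exploration in Multi-task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification in $M$ linear bandit tasks whose parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Du, Huang and Sun (2023) bound the sample complexity by the instance-dependent cost of an oracle that knows the subspace, plus a cost for learning it. Their learning cost is at least of order $d^3k^4\Delta_{\min}^{-2}\log^4(1/\delta)$, where $\Delta_{\min}$ is the smallest gap and $\delta$ is the error probability.

We determine the optimal learning cost up to logarithmic factors. Our algorithm keeps the oracle term and pays $\tilde O(dk^2\Delta_{\min}^{-2}\log(1/\delta))$ with probability $1-\delta$, under weaker assumptions. A variant pays $\tilde O(dk(k+\log(1/\delta))\Delta_{\min}^{-2})$ in expectation. We prove that the latter cost is necessary in the worst case for every algorithm that keeps the oracle term up to logarithmic factors. The price of the subspace is therefore quadratic in $k$, although the subspace has fewer than $dk$ parameters.

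## 1 Introduction

When related tasks share a low-dimensional representation, samples from one task help to solve the others. This is especially useful in pure exploration, where the aim is to find the best option with few experiments.

Du, Huang and Sun (2023) formalized this problem as RepBAI-LB. There are $M$ linear bandit tasks on a common arm set in $\mathbb R^d$, with parameters in an unknown $k$-dimensional subspace. The learner must find every task's best arm with confidence $1-\delta$. An oracle that knows the subspace spends about $\rho_m^*\log(1/\delta)$ samples on task $m$, where $\rho_m^*$ is the hardness of that task in dimension $k$. Their main theorem attains the sum of these costs plus a term that depends only logarithmically on $M$. We ask how small this additive term can be.

Three difficulties arise. (i) Euclidean recovery of the subspace is expensive and depends on the conditioning of the arm set. (ii) Regression on approximate features can amplify their error by $\sqrt k$, and we must avoid this while keeping each task's instance-dependent cost. (iii) Counting parameters suggests a cost of $dk/\Delta_{\min}^2$, so a larger lower bound must capture how the errors in the representation and in a task interact under adaptive sampling.

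Our contributions are the following.

- We give an algorithm, CertExpDes, whose additive term is $\tilde O(dk^2\Delta_{\min}^{-2}\log(1/\delta))$. Up to logarithms in the other parameters, this improves the earlier term by a factor of at least $d^2k^2\log^3(1/\delta)$. In expectation, a variant achieves $\tilde O(dk(k+\log(1/\delta))\Delta_{\min}^{-2})$.
- We remove the eigenvalue assumption on the optimal designs and all dependence on the conditioning of the arms. We also weaken task diversity to a leverage condition, and show that this condition cannot be dropped.
- We prove a matching lower bound on the additive term, jointly in $d$, $k$, $\Delta_{\min}$ and $\delta$. It holds for diverse tasks and well-conditioned arms, with gaps of order $d^{-1/2}$ or smaller.

## 2 Related Work

**Representation Learning.** Most work on shared representations in linear bandits concerns regret (Yang et al., 2021; Hu et al., 2021; Duong et al., 2026). The closest work is Du et al. (2023), whose Theorem 4.1 is the best fixed-confidence guarantee with an instance-dependent oracle term that we know for this problem.

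Mukherjee et al. (2023) treat bilinear tasks under a spectral condition on the average parameter matrix. Mukherjee et al. (2025) study the fixed-budget problem, including a lower bound for that setting. Jedra et al. (2024) learn policies that are near-optimal on average over contexts for incoherent low-rank reward matrices. Their rates are nearly optimal when the rank and condition number are constant.

**Pure Exploration in Linear Bandits.** We use the elimination scheme of Fiez et al. (2019), together with regularized designs and effective dimension as in Camilleri et al. (2021). Lattimore et al. (2020) study the amplification of feature error.

We borrow several other ideas:

- measuring a few columns of a low-rank matrix fully and the others sparsely (Krishnamurthy and Singh, 2014);
- penalizing, rather than discarding, directions outside an estimated subspace (Jun et al., 2019);
- sparsification by ridge leverage scores (Spielman and Srivastava, 2011; Alaoui and Mahoney, 2015);
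- Levin's multi-scale allocation of testing effort (see Goldreich, 2017);
- parallel simulation to obtain bounds in expectation (Chen and Li, 2015).

## 3 Problem Formulation

**Notations.** Write $\|v\|_K^2=v^\top Kv$. For nonnegative weights $\alpha$ on the arms, let $|\alpha|=\sum_x\alpha_x$ and $A(\alpha)=\sum_x\alpha_xxx^\top$. A design is a weight vector of total mass one. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, but none in the confidence parameters.

**RepBAI-LB.** The set $\mathcal X$ has $n\ge2$ arms and spans $\mathbb R^d$. Task $m\in[M]$ has parameter $\theta_m=Bw_m$, where the unknown matrix $B\in\mathbb R^{d\times k}$ has orthonormal columns spanning a subspace $S$. Pulling $x$ in task $m$ returns $x^\top\theta_m$ plus independent, centered, 1-sub-Gaussian noise.

Each task has a unique best arm $x_m^*$. The gaps are $\Delta_m(x)=(x_m^*-x)^\top\theta_m$, and $\Delta_{\min}$ is the smallest positive gap over all tasks. An algorithm is *$\delta$-correct* if it returns a wrong list of best arms with probability at most $\delta$.

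For a design $\lambda$, define
$$V(y,\lambda)=\sup\{(y^\top\theta)^2:\theta\in S,\ \theta^\top A(\lambda)\theta\le1\},\qquad \rho_m^*=\min_\lambda\max_{x\ne x_m^*}\frac{V(x_m^*-x,\lambda)}{\Delta_m(x)^2}.$$
Let $\lambda_m^*$ be a minimizer. When $B^\top A(\lambda)B$ is invertible, $V(y,\lambda)=\|B^\top y\|^2_{(B^\top A(\lambda)B)^{-1}}$, so $\rho_m^*$ is the oracle hardness used by Du et al. The function $\sqrt{V(\cdot,\lambda)}$ satisfies the triangle inequality.

Put $\Sigma=\frac1M\sum_m\theta_m\theta_m^\top$. We make one assumption.

**Assumption 3.1 (Bounded Task Leverage).** The learner knows $k$ and a number $\ell\ge k$ such that $(v^\top\theta_m)^2\le\ell\,v^\top\Sigma v$ for all $v$ and $m$.

Du et al. assume
$$\|x\|\le L_x,\qquad\|w_m\|\le L_w,\qquad\frac1M\sum_mw_mw_m^\top\succeq\frac{c_0}kI\tag{1}$$
for constants $L_x,L_w,c_0$. This implies Assumption 3.1 with $\ell=kL_w^2/c_0=O(k)$, because $(v^\top\theta_m)^2\le L_w^2\|B^\top v\|^2$. They also assume $B^\top A(\lambda_m^*)B\succeq\omega I$ for every $m$, which we do not need.

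## 4 Best Arm Identification with Optimal Representation Cost

### 4.1 Algorithm CertExpDes

CertExpDes (Certified Experimental Design) works in phases. It measures a few random tasks and uses their second moment as a regularizer. It then plans a design for each task, tests the bias of the planned estimators, and eliminates arms. It uses two primitives.

**Least squares.** Rounding a G-optimal design gives a batch of $O(d)$ arms whose Gram matrix $H$ satisfies $\|x\|_{H^{-1}}\le1$ for all $x\in\mathcal X$ (Kiefer and Wolfowitz, 1960; Allen-Zhu et al., 2017). The routine $\mathrm{LS}(m,b)$ pulls this batch $b$ times in task $m$ and returns the least-squares estimate. Its error in direction $v$ is sub-Gaussian with variance proxy $\|v\|^2_{H^{-1}}/b$.

**Sparsification.** Given $K\succ0$, write $W(\alpha)=K^{-1}+A(\alpha)$. The routine $\mathrm{Sparsify}(\alpha)$ of Lemma C.3 returns $\tilde\alpha$ with
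$$W(\tilde\alpha)\succeq\tfrac12W(\alpha),\quad|\tilde\alpha|\le4|\alpha|,\quad|\operatorname{supp}\tilde\alpha|\le32\log(4d)\operatorname{tr}\big(A(\alpha)W(\alpha)^{-1}\big).\tag{2}$$

The algorithm takes parameters $0<\delta\le\eta<1$. The first controls the error probability, and the second controls the probability of a long run. Set $J=\lceil\log_2(2\ell)\rceil$ and $q=\lceil672k\log(4d)\rceil+2$. In phase $t$, set
$$\epsilon=2^{-t},\quad\nu=\frac{\epsilon^2}{2^{15}\ell J},\quad\delta_t=\frac\delta{10t^2},\quad\eta_t=\frac\eta{10t^2},\quad L_t=\log\frac{2JMn^2}{\delta_t},$$
$$s=\lceil8\ell\log(k/\eta_t)\rceil,\qquad\beta=8\big(s\log9+q\log(9n)+\log(1/\eta_t)\big).$$

**Algorithm 1 (CertExpDes).** Initialize $\mathcal Z_m=\mathcal X$ for all $m$. Call task $m$ active while $|\mathcal Z_m|>1$. For $t=1,2,\dots$ perform the following steps. When no task is active, return the remaining arms.

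1. **Sketch.** Draw tasks $m_1,\dots,m_s$ independently and uniformly from $[M]$. Let $\tilde\theta_j=\mathrm{LS}(m_j,\lceil3\beta/(s\nu)\rceil)$ and
$$K=\frac1s\sum_j\tilde\theta_j\tilde\theta_j^\top+\frac\nu3H^{-1}.$$
2. **Plan.** For each active $m$, let $\mathcal Y_m=\{x-x':x,x'\in\mathcal Z_m\}$. Solve the semidefinite program
$$\min_{\alpha\ge0}|\alpha|\quad\text{subject to}\quad\|y\|^2_{W(\alpha)^{-1}}\le12\nu\ \text{ for all }y\in\mathcal Y_m.\tag{3}$$
Sparsify the solution to obtain $\alpha^m$, and put $W_m=W(\alpha^m)$. Define the *residuals* $v_{m,y}=y-A(\alpha^m)W_m^{-1}y$ for $y\in\mathcal Y_m$.
3. **Certify.** Run Algorithm 2 on the list of all residuals. If it rejects, go to the next phase.
4. **Eliminate.** In each active task $m$, pull each arm $x$ exactly $\lceil48\nu L_t\epsilon^{-2}\alpha^m_x\rceil$ times. With $\bar\mu_x$ the mean observed reward, set $\hat\theta_m=W_m^{-1}\sum_x\alpha_x^m\bar\mu_xx$. Delete $x$ from $\mathcal Z_m$ if $(x'-x)^\top\hat\theta_m>2\epsilon$ for some $x'\in\mathcal Z_m$.

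**Algorithm 2 (Certify).** For $j=1,\dots,J$, put $p_j=2^j/(2\ell J)$ and $\epsilon_j=2^{-j/2}\epsilon$, and do the following.

1. Draw $n_j=\lceil10L_t/p_j\rceil$ tasks independently and uniformly from $[M]$.
2. For each drawn task $m$, compute a fresh estimate $\check\theta=\mathrm{LS}(m,\lceil1296\,\epsilon_j^{-2}\log(32/p_j)\rceil)$. This draw *flags* a residual $v$ if $|v^\top\check\theta|>2\epsilon_j/3$.
3. Reject if some residual is flagged by more than $n_jp_j/2$ draws.

Accept if no level rejects.

Program (3) is always feasible because $\mathcal X$ spans $\mathbb R^d$. All optimization problems in the algorithm are convex and of polynomial size. As usual, we treat them as solved exactly.

### 4.2 Theoretical Performance of CertExpDes

For comparison, Theorem 4.1 of Du et al. gives, with probability $1-\delta$, the bound
$$\tilde O\Big(\sum_m\rho_m^*\log\frac1\delta+(\rho^E)^2dk^4L_x^2L_w^2\max\Big\{\frac1{\Delta_{\min}^2},\frac{L_x^4}{\omega^2}\Big\}\log^4\frac1\delta\Big).\tag{4}$$
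Here $\rho^E=\min_\lambda\|A(\lambda)^{-1}\|$. Taking traces shows that $\rho^E\ge d/L_x^2$.

**Theorem 4.1.** *Let $\bar\Delta=\min\{\Delta_{\min},1\}$. Under Assumption 3.1, CertExpDes is $\delta$-correct. With probability at least $1-\eta$, it returns all best arms using*
$$\tilde O\Big(\sum_m(\rho_m^*+k)\log\frac2\delta+\frac{d\ell}{\bar\Delta^2}\Big(\ell\log\frac2\eta+\log\frac2\delta\Big)\Big)$$
*samples. The logarithmic factors are given in (8).*

**Corollary 4.2.** *Assume (1) and $\delta\le1/8$. With $\eta=\delta$, CertExpDes returns all best arms with probability at least $1-\delta$ using*
$$\tilde O\Big(\Big(\sum_m\rho_m^*+\frac{dk^2}{\Delta_{\min}^2}\Big)\log\frac1\delta\Big)$$
*samples. A $\delta$-correct variant has expected sample complexity*
$$\tilde O\Big(\sum_m\rho_m^*\log\frac1\delta+\frac{dk}{\Delta_{\min}^2}\Big(k+\log\frac1\delta\Big)\Big).\tag{5}$$

**Remark 1.** Neither $\rho^E$ nor $\omega$ appears in these bounds. To compare them with (4), suppose that $\rho_m^*$ has its worst-case order $k/\Delta_{\min}^2$, and ignore logarithms. The oracle term now dominates once $M\ge dk$, whereas (4) needs at least $M\ge d^3k^3$. The baseline $Md/\Delta_{\min}^2$ for solving tasks separately is beaten once $M\gg k^2$ and $d\gg k$, whereas (4) needs $M\gg d^2k^4$.

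**Technical Novelty.** (i) The regularizer $K$ is dominated by a matrix supported on $S$ plus an error matrix of variance at most $\nu$ on each arm. A direct analysis of the oracle's design amplifies this variance by a factor of order $k$. Lemma A.2 shows that the amplification is confined to a few directions, and that a second design of comparable mass removes it. (ii) Correctness rests on the certification step and not on the sketch. This is why $\log(1/\delta)$ multiplies only $dk$ in the additive term of (5).

## 5 Lower Bounds on the Representation Cost

### 5.1 Hard Instances

Let $k\ge2$, $d\ge2k$, $M\ge2k$ and $0<\Delta\le d^{-1/2}$. Put $h=k-1$ and $d'=d-k$. Denote the standard basis of $\mathbb R^d$ by $e_0,\dots,e_h,f_1,\dots,f_{d'}$. The arms are $\pm e_0$, the *probes* $e_1,\dots,e_h$, and the *candidates* $e_0+f_i$. The noise is standard Gaussian.

Vectors $u_1,\dots,u_{d'},z_1,\dots,z_M\in\mathbb R^h$ define the tasks
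$$\theta_m=2e_0+\sum_{j=1}^hz_{mj}e_j+\Delta\sum_{i=1}^{d'}\big(8\langle u_i,z_m\rangle-2\big)f_i.$$
Let $\mathcal H_M$ be the set of these instances that satisfy
$$\|u_i\|^2,\|z_m\|^2\le2,\qquad\frac1M\sum_m(1,z_m)(1,z_m)^\top\succeq\frac I{2h},\qquad\Delta_{\min}\ge\Delta.$$
By Lemma B.1, they satisfy (1) with absolute constants. They also have $\rho^E=O(d)$, $\omega=\Omega(k^{-2})$ and $\rho_m^*\le576k$.

### 5.2 Optimality of the Additive Term

**Theorem 5.1.** *Let $\delta\le2^{-18}$. Suppose an algorithm is $\delta$-correct on $\mathcal H_M$, and on each of these instances stops within $T$ samples with probability at least $3/4$. Then:*

*(a) $T\ge c\,dk\Delta^{-2}\log(1/\delta)$.*

*(b) If $M\ge Ck$ and $k\ge C\log(Md/\delta)$, then*
$$T\ge\frac c{\log(Md)}\sqrt{Mk\log\frac1\delta\cdot\frac{dk^2}{\Delta^2}}.$$

**Corollary 5.2.** *Let $\delta\le2^{-18}$, $\gamma\ge1$ and $\Delta^{-2}\ge\max\{d,C\gamma\}$. Suppose that for every $M\in[2k,dk/\Delta^2]$, some $\delta$-correct algorithm uses at most*
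$$\gamma\sum_m\rho_m^*\log(1/\delta)+F$$
*samples on every instance of $\mathcal H_M$, either in expectation or with probability at least $3/4$. Then*
$$F\ge c\,\frac{dk}{\Delta^2}\Big(\frac k{\gamma\log^2(d/\Delta)}+\log\frac1\delta\Big).$$

**Remark 2.** Taking $\gamma$ polylogarithmic shows that the additive term in (5) is optimal up to logarithmic factors. Since $\Delta$ can be arbitrarily small, an extra cost that depends on neither $\Delta$ nor $M$ cannot replace the term $dk^2/\Delta^2$.

**Proposition 5.3.** *Let $2\le k\le d$, $4\le\ell\le M$ and $\delta\le1/16$, and let the arms be the standard basis. Suppose an algorithm is $\delta$-correct under Assumption 3.1. On the Gaussian instance $\theta_1=\dots=\theta_M=\Delta e_1$, it needs $\Omega(d\ell\Delta^{-2}\log(1/\delta))$ samples to stop with probability $3/4$.*

Assumption 3.1 always holds with $\ell=M$. Hence low rank alone gives no worst-case saving over solving the tasks separately.

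## 6 Conclusion and Future Work

For diverse tasks, the worst-case additive price of matching the known-representation oracle is $\tilde\Theta(dk(k+\log(1/\delta))/\Delta_{\min}^2)$ expected samples. We do not claim that this term is optimal on every instance, and our lower bound requires $\Delta\le d^{-1/2}$. The exact dependence on $\ell$ when $\ell\gg k$ remains open. So does an extension to the contextual problem of Du et al.

# Appendix

## A Proofs for Algorithm CertExpDes

In Sections A.1–A.3 we fix a phase and condition on the earlier phases.

### A.1 Sketching the Representation

**Lemma A.1.** *With probability at least $1-2\eta_t$, both of the following hold.*

*(i) $v^\top\Sigma v\le4\|v\|_K^2$ for every $v$ in the span of at most $q$ arms.*

*(ii) $K\preceq K_S+D$ for some $K_S,D\succeq0$ with $\operatorname{range}(K_S)\subseteq S$ and $\max_x\|x\|_D^2\le\nu$.*

*Proof.* Let $\Sigma_s=\frac1s\sum_j\theta_{m_j}\theta_{m_j}^\top$. Whiten by $\Sigma$ on its range, which has dimension at most $k$. By Assumption 3.1, each summand then has norm at most $\ell/s$. Lemma C.1 gives $\Sigma_s\succeq\Sigma/2$, except with probability $ke^{-s/(8\ell)}\le\eta_t$.

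Condition on the drawn tasks. Put $\xi_j=\tilde\theta_j-\theta_{m_j}$ and $b=\lceil3\beta/(s\nu)\rceil$. If $\|v\|_{H^{-1}}=1$ and $a\in\mathbb R^s$ is a unit vector, then $\sum_ja_jv^\top\xi_j$ has variance proxy $1/b$. It therefore exceeds $\frac12\sqrt{\beta/b}$ with probability at most $e^{-\beta/8}$.

There are at most $n^q$ subspaces spanned by between one and $q$ arms. Take a $1/4$-net of the $H^{-1}$-unit sphere in each, and a $1/4$-net of the unit sphere of $\mathbb R^s$. The union bound over all pairs of net points costs $(9n)^q9^se^{-\beta/8}=\eta_t$. The norm of a bilinear form is at most twice its maximum over such nets. Hence, for all $v$ in these subspaces,
$$\frac1s\sum_j(v^\top\xi_j)^2\le\frac\beta{sb}\|v\|_{H^{-1}}^2\le\frac\nu3\|v\|_{H^{-1}}^2.$$
Part (i) follows from
$$v^\top\Sigma v\le2v^\top\Sigma_sv\le\frac4s\sum_j\big((v^\top\tilde\theta_j)^2+(v^\top\xi_j)^2\big).$$
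For (ii), take $K_S=2\Sigma_s$ and $D=\frac2s\sum_j\xi_j\xi_j^\top+\frac\nu3H^{-1}$. ∎

### A.2 Planning with an Approximate Representation

**Lemma A.2.** *Let $K\succ0$ satisfy Lemma A.1(ii), and let $\mathcal Y$ be a set of differences of arms. Suppose a design $\lambda$ has $V(y,\lambda)\le r$ for all $y\in\mathcal Y$. Then some $\alpha$ with $|\alpha|\le5r/\nu$ satisfies $\|y\|^2_{W(\alpha)^{-1}}\le12\nu$ for all $y\in\mathcal Y$.*

*Proof.* Every $y\in\mathcal Y$ has $\|y\|_D^2\le4\nu$. If $r=0$, then $\mathcal Y\perp S$ and $\alpha=0$ works. Assume $r>0$.

*First design.* Put $A_1=(r/\nu)A(\lambda)$, $K_1=(K^{-1}+A_1)^{-1}$ and $\Phi=A_1^{1/2}B$. The hypothesis says that $(y^\top Bw)^2\le\nu\|\Phi w\|^2$ for all $w$ and all $y\in\mathcal Y$. In particular, $B^\top y$ lies in the range of $\Phi^\top$. With $+$ denoting the pseudoinverse, the matrix $\Gamma=(\Phi^\top)^+B^\top$ therefore satisfies
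$$\Phi^\top\Gamma y=B^\top y,\qquad\|\Gamma y\|^2\le\nu\qquad(y\in\mathcal Y).$$
By linearity, $u-A_1^{1/2}\Gamma u\perp S$ for every $u\in\operatorname{span}\mathcal Y$. Set $G=A_1^{1/2}DA_1^{1/2}$. For such $u$, Lemma C.2(i) gives
$$\|u\|_{K_1}^2\le\|u-A_1^{1/2}\Gamma u\|_D^2+\|\Gamma u\|^2\le2\|u\|_D^2+2\|\Gamma u\|_G^2+\|\Gamma u\|^2.$$

We have $\operatorname{tr}G=(r/\nu)\sum_x\lambda_x\|x\|_D^2\le r$. Let $G_+$ be the spectral part of $G$ with eigenvalues above one. Then $\operatorname{rank}G_+\le r$ and $G\preceq G_++I$. Define
$$P=2\Gamma^\top G_+\Gamma,\qquad Q=2D+3\Gamma^\top\Gamma.$$
We obtain
$$\|u\|_{K_1}^2\le\|u\|_{P+Q}^2\ \text{ on }\operatorname{span}\mathcal Y,\qquad\operatorname{rank}P\le r,\qquad\max_{y\in\mathcal Y}\|y\|_Q^2\le11\nu.\tag{6}$$

*Second design.* For a distribution $\pi$ on $\mathcal Y$, let $Y=(r/\nu)\sum_y\pi_yyy^\top$. Choose $\pi$ to maximize $\log\det(K_1^{-1}+Y)$. At a maximizer, the largest partial derivative equals the $\pi$-average of the partial derivatives. By Lemma C.2(ii) and (6),
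$$\max_{y\in\mathcal Y}\|y\|^2_{(K_1^{-1}+Y)^{-1}}=\frac\nu r\operatorname{tr}\big(Y(K_1^{-1}+Y)^{-1}\big)\le\frac\nu r(r+11r)=12\nu.$$
Finally, $(x-x')(x-x')^\top\preceq2xx^\top+2x'x'^\top$. Hence $Y\preceq A(\alpha')$ for some $\alpha'$ of mass $4r/\nu$. Take $\alpha=(r/\nu)\lambda+\alpha'$. ∎

Write $g_{m,y}=W_m^{-1}y$, so that $v_{m,y}=K^{-1}g_{m,y}$. Whatever the outcome of the sketch, (2) and (3) imply
$$\|v_{m,y}\|_K^2+\|g_{m,y}\|^2_{A(\alpha^m)}=\|y\|^2_{W_m^{-1}}\le24\nu.\tag{7}$$
Since $K\succeq\frac\nu3H^{-1}$, every residual satisfies $\|v_{m,y}\|_{H^{-1}}^2\le72$.

Let $r_m=\min_\lambda\max_{y\in\mathcal Y_m}V(y,\lambda)$. The Kiefer–Wolfowitz theorem in dimension $k$ gives a design with $V(x,\lambda)\le k$ for all arms. Thus $r_m\le4k$.

**Lemma A.3.** *On the event of Lemma A.1, each active task has $|\alpha^m|\le20r_m/\nu$ and $|\operatorname{supp}\alpha^m|\le q-2$. Every residual $v$ satisfies $v^\top\Sigma v\le\epsilon^2/(288\ell J)$.*

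*Proof.* By Lemma A.2, the solution $\alpha$ of (3) has mass at most $5r_m/\nu$. Lemma C.2(ii), applied with $K_S$ and $D$, gives
$$\operatorname{tr}\big(A(\alpha)W(\alpha)^{-1}\big)\le k+\nu|\alpha|\le21k.$$
The first two claims now follow from (2). Each residual is consequently a combination of at most $q$ arms. Lemma A.1(i) and (7) give $v^\top\Sigma v\le96\nu\le\epsilon^2/(288\ell J)$. ∎

### A.3 Certification

**Lemma A.4.** *Fix a list of at most $Mn^2$ vectors, each with $\|v\|^2_{H^{-1}}\le72$. Certify uses $O(d\ell J^3L_t/\epsilon^2)$ samples and has the following properties.*

*(i) If $|v^\top\theta_m|>\epsilon$ for some listed $v$ and some $m$, it accepts with probability at most $\delta_t$.*

*(ii) If $v^\top\Sigma v\le\epsilon^2/(288\ell J)$ for every listed $v$, it rejects with probability at most $\delta_t$.*

*Proof.* We have $1/(\ell J)\le p_j\le1$. Level $j$ uses
$$O\big(dL_tp_j^{-1}\epsilon_j^{-2}\log(32/p_j)\big)=O(d\ell J^2L_t/\epsilon^2)$$
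samples. At this level, the estimation error in a listed direction exceeds $\epsilon_j/3$ in absolute value with probability at most $p_j/16$.

(i) For a uniformly random task $m$, put $U=(v^\top\theta_m)^2/\max_{m'}(v^\top\theta_{m'})^2$. Then $U\in[0,1]$, and $\mathbb EU\ge1/\ell$ by Assumption 3.1. Moreover,
$$U\le2^{-J}+\sum_{j=1}^J2^{-j}\mathbf 1\{U>2^{-j}\},\qquad2^{-J}\le\frac1{2\ell}.$$
So some $j$ has $\Pr(U>2^{-j})\ge p_j$. The event $U>2^{-j}$ implies $|v^\top\theta_m|>\epsilon_j$. Each draw at this level therefore flags $v$ with probability at least $15p_j/16$. By the Chernoff bound, at most $n_jp_j/2$ flags occur with probability at most $e^{-n_jp_j/10}\le\delta_t$.

(ii) Markov's inequality gives $\Pr(|v^\top\theta_m|>\epsilon_j/3)\le p_j/16$. Each draw thus flags $v$ with probability at most $p_j/8$. More than $n_jp_j/2$ flags occur with probability at most $(e/4)^{n_jp_j/2}\le e^{-L_t}$. Take a union bound over $v$ and $j$. ∎

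### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* We first prove correctness. In Step 4,
$$y^\top(\hat\theta_m-\theta_m)=-v_{m,y}^\top\theta_m+\sum_x\alpha_x^m(g_{m,y}^\top x)(\bar\mu_x-x^\top\theta_m).$$
By (7), the sum has conditional variance proxy at most $24\nu/(48\nu L_t\epsilon^{-2})=\epsilon^2/(2L_t)$. With probability at least $1-\delta_t$, it is at most $\epsilon$ in absolute value for all active $m$ and all $y\in\mathcal Y_m$.

Combine this with Lemma A.4(i). Except with probability $2\delta_t$, either the phase is skipped or all these differences are estimated within $2\epsilon$. In the second case $x_m^*$ survives, and all arms with gap above $4\epsilon$ are deleted. Since $\sum_t2\delta_t\le\delta$, the algorithm is $\delta$-correct.

For the sample complexity, also intersect with the events of Lemmas A.1 and A.4(ii). The total failure probability is at most $\sum_t5\eta_t\le\eta$. On this event no phase is skipped, by Lemma A.3. The algorithm therefore stops by phase $t_*=\lceil\log_2(8/\bar\Delta)\rceil$.

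Step 4 uses at most $960r_mL_t/\epsilon^2+q$ samples in task $m$. In phase 1, $r_m/\epsilon^2\le16k$. In later phases, all surviving arms have gap at most $8\epsilon$. The triangle inequality then gives
$$V(x-x',\lambda_m^*)\le\rho_m^*\big(\Delta_m(x)+\Delta_m(x')\big)^2\le256\epsilon^2\rho_m^*,$$
so $r_m/\epsilon^2\le256\rho_m^*$. Also $q=O(kL_t)$, because $n\ge d$.

Step 1 uses $O(d\beta/\nu)$ samples, and Lemma A.4 bounds Step 3. Since $\sum_{t\le t_*}4^t=O(\bar\Delta^{-2})$, the total is
$$O\Big(t_*L_{t_*}\sum_m(\rho_m^*+k)+\frac{d\ell J}{\bar\Delta^2}\Big(\ell\log\frac{kt_*}\eta+k\log(2d)\log(2n)+J^2L_{t_*}\Big)\Big).\tag{8}$$
This proves the theorem. ∎

*Proof of Corollary 4.2.* Under (1), $\ell=O(k)$ and all means are bounded by $R=L_xL_w$ in absolute value. Hence $\bar\Delta^{-2}=O(\Delta_{\min}^{-2})$.

We next show that $k=O(\rho_m^*)$. By mixing with the uniform design, it suffices to consider designs with $B^\top A(\lambda)B$ invertible. With $\bar x=\sum_x\lambda_xx$, we have
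$$\sum_x\lambda_x(x-x_m^*)(x-x_m^*)^\top\succeq A(\lambda)-\bar x\bar x^\top,\qquad\bar x\bar x^\top\preceq A(\lambda).$$
Thus $\sum_x\lambda_xV(x-x_m^*,\lambda)\ge k-1$, which gives $\rho_m^*\ge(k-1)/(4R^2)$. Taking $\theta=\theta_m/R$ in the definition of $V$ gives $\rho_m^*\ge1/R^2$. So $k\le5R^2\rho_m^*$, and the first claim follows.

For (5), run independent copies $j=1,2,\dots$ with error parameter $\delta2^{-j}$ and $\eta=1/8$. Copy $j$ samples at the times that are odd multiples of $2^{j-1}$. Return the first answer produced. The error probability is at most $\delta$.

Let $T_0$ denote the bound (5). Copy $j$ stops within $O(jT_0)$ of its own samples with probability at least $7/8$. By independence, the expected total is $\sum_j8^{-(j-1)}2^j\,O(jT_0)=O(T_0)$. ∎

## B Proofs of the Lower Bounds

Throughout this section, $L=\log(1/\delta)$.

### B.1 Properties of the Hard Instances

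**Lemma B.1.** *Every instance in $\mathcal H_M$ satisfies (1) with $L_x=\sqrt2$, $L_w=30$ and $c_0=1/2$. It has $\rho_m^*\le576k$, $\omega=\Omega(k^{-2})$ and $\rho^E=O(d)$.*

*Proof.* The subspace $S$ consists of the vectors
$$\theta(\phi)=\sum_{j=0}^h\phi_je_j+\Delta\sum_i\big(8\langle u_i,\phi_{1:h}\rangle-\phi_0\big)f_i,\qquad\phi\in\mathbb R^k,$$
and $\theta_m=\theta(2,z_m)$. We have $|f_i^\top\theta(\phi)|\le12\Delta\|\phi\|$, so $\|\phi\|^2\le\|\theta(\phi)\|^2\le145\|\phi\|^2$. Together with the definition of $\mathcal H_M$, this gives (1).

The uniform design on $e_0,\dots,e_h$ has $\|\theta(\phi)\|^2_{A(\lambda)}=\|\phi\|^2/k$. The best arm is $e_0$ or a candidate. Its difference $y$ with another such arm has $|y^\top\theta(\phi)|\le24\Delta\|\phi\|$ and gap at least $\Delta$. Its difference with a probe or with $-e_0$ has $|y^\top\theta(\phi)|\le8\|\phi\|$ and gap at least $1/2$. Hence $\rho_m^*\le576k$.

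All gaps are $O(1)$, so $V(x-x',\lambda_m^*)=O(k)$ for all arms $x,x'$. Since $\pm e_0$ are both arms, $V(e_j,\lambda_m^*)=O(k)$ for $0\le j\le h$. Summing over $j$ gives $\|\theta(\phi)\|^2\le O(k^2)\|\theta(\phi)\|^2_{A(\lambda_m^*)}$, which is the bound on $\omega$.

Finally, put mass $1/2$ on $e_0$ and $1/(2d)$ on each other arm. The inequality $(f_i^\top\theta)^2\le2((e_0+f_i)^\top\theta)^2+2(e_0^\top\theta)^2$ shows that $A(\lambda)\succeq I/(4d)$. ∎

### B.2 Distinguishing Equal from Independent Vectors

**Lemma B.2.** *Let $\mathcal A,\mathcal B\subset\mathbb R^h$ have at most $N$ elements each, with $\langle a,b\rangle^2\le\kappa$ for all $a\in\mathcal A$ and $b\in\mathcal B$. An adaptive procedure makes at most $n_1$ observations of the form $\langle a,u\rangle$ and at most $n_2$ of the form $\langle b,z\rangle$, each with independent standard Gaussian noise.*

*Let $P_0$ be the law of its transcript when $u,z$ are independent standard Gaussian vectors. Let $P_1$ be the law when $u=z$ is standard Gaussian. Then*
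$$\mathrm{KL}(P_0\|P_1)\le4n_1n_2\kappa\log(2N).$$

*Proof.* Summing over the observations $o$ of the first kind, put $\Lambda_1=\sum aa^\top$, $\sigma_1=\sum oa$ and $\mu_1=(I+\Lambda_1)^{-1}\sigma_1$. Define $\Lambda_2,\sigma_2,\mu_2$ likewise. The procedure's selection probabilities cancel in the likelihood ratio. Gaussian integration gives
$$\frac{dP_1}{dP_0}=\frac{Z(\Lambda_1+\Lambda_2,\sigma_1+\sigma_2)}{Z(\Lambda_1,\sigma_1)Z(\Lambda_2,\sigma_2)},$$
where
$$\log Z(\Lambda,\sigma)=-\tfrac12\log\det(I+\Lambda)+\max_x\big(x^\top\sigma-\tfrac12\|x\|^2_{I+\Lambda}\big).$$
Use $\det(I+\Lambda_1+\Lambda_2)\le\det(I+\Lambda_1)\det(I+\Lambda_2)$, and take $x=\mu_1+\mu_2$ in the numerator. This yields
$$\log\frac{dP_0}{dP_1}\le-\langle\mu_1,\mu_2\rangle+\tfrac12\|\mu_1\|^2_{\Lambda_2}+\tfrac12\|\mu_2\|^2_{\Lambda_1}.\tag{9}$$

Under $P_0$, the posterior of $(u,z)$ is a product of Gaussians with means $\mu_1,\mu_2$ and covariances $(I+\Lambda_1)^{-1},(I+\Lambda_2)^{-1}$. Therefore $\mathbb E\langle\mu_1,\mu_2\rangle=\mathbb E\langle u,z\rangle=0$.

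Fix $b\in\mathcal B$. The running posterior mean of $\langle b,u\rangle$ is a martingale with conditionally Gaussian increments. Each conditional variance equals the corresponding decrease in posterior variance. On every path, these variances sum to
$$b^\top\big(I-(I+\Lambda_1)^{-1}\big)b\le b^\top\Lambda_1b\le n_1\kappa.$$
So $\langle b,\mu_1\rangle$ is sub-Gaussian with variance proxy $n_1\kappa$, and $\mathbb E\exp(\langle b,\mu_1\rangle^2/(4n_1\kappa))\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\|\mu_1\|^2_{\Lambda_2}\le n_2\,\mathbb E\max_{b\in\mathcal B}\langle b,\mu_1\rangle^2\le4n_1n_2\kappa\log(2N).$$
The same bound holds for $\mathbb E\|\mu_2\|^2_{\Lambda_1}$. Take expectations in (9). ∎

### B.3 Proof of Theorem 5.1

We halt the algorithm after $T$ samples.

**Part (a).** Take all $u_i=0$. Let the $z_m$ range over the $2h$ signed coordinate vectors, using each at least $M/(4h)$ times. For each pair $(i,j)$, form an alternative by changing $u_i$ to the $j$-th coordinate vector. All these instances belong to $\mathcal H_M$.

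The event of stopping with answer $e_0$ in every task has probability at least $1/2$ in the original instance and at most $\delta$ in each alternative. Alternative $(i,j)$ changes only the mean of candidate $i$ in tasks with $z_{mj}\ne0$, and changes it by $\pm8\Delta$. Let $N_{ij}$ count those pulls. Lemma C.4 gives
$$32\Delta^2\,\mathbb EN_{ij}\ge L/2-\log2\ge L/4.$$
These $d'h\ge dk/4$ sets of pulls are disjoint, which proves (a).

**Part (b).** Put $\iota=\log(Md)$. Suppose that $T\le c_*\sqrt{Mdk^3L}/(\Delta\iota)$ for a sufficiently small absolute constant $c_*$. Define
$$n_1=\frac{100T}{d'},\qquad n_2=\frac{100T}M,\qquad n_0=\frac{100T}{d'M}.$$
Since $k^3\le Md/\Delta^2$, we have
$$n_0\Delta^2\le200c_*L.\tag{10}$$

*Step 1: two priors.* Under $P$, all $u_i$ and $z_m$ are independent $N(0,I/h)$ vectors. For a pair $(i,m)$ to be chosen, $Q$ is the same prior except that $u_i=z_m$. Call a draw *regular* if:

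- all squared norms lie in $[1/2,2]$;
- $|\langle u_{i'},z_{m'}\rangle|\le1/8$ for every independently drawn pair;
- the second-moment condition in the definition of $\mathcal H_M$ holds.

Gaussian tail bounds give the first two properties, except with probability $CMde^{-ck}$. For the third, the vectors $(1,\sqrt h\,z_{m'})$ are independent, isotropic and sub-Gaussian. When $M\ge Ck$, their empirical second moment is at least $I/2$, except with probability $2e^{-cM}$ (Vershynin, 2012, Theorem 5.39).

By the assumption on $k$, a draw from either prior is regular with probability at least $1-\delta$. Regular draws belong to $\mathcal H_M$. For such draws, the best arm of task $m$ is $e_0$ under $P$ and candidate $i$ under $Q$.

*Step 2: choosing the pair.* Let $\zeta$ collect all latent vectors other than $u_i$ and $z_m$. Call $\zeta$ *incoherent* if $z_{m'j}^2$ and $\langle u_{i'},z_{m'}\rangle^2$ are at most $C\iota/h$ for all $j$, $i'\ne i$ and $m'\ne m$. By Gaussian tail bounds, this has probability at least $0.99$.

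Call a pull of candidate $i$ in task $m$ *direct*. Let $\mathcal E$ be the event that $\zeta$ is incoherent and the algorithm stops with answer $e_0$ for task $m$, having made at most $n_1$ pulls of candidate $i$, at most $n_2$ pulls in task $m$, and at most $n_0$ direct pulls.

The prior $P$ does not depend on $(i,m)$. For a uniformly random pair, Markov's inequality shows that each budget fails with probability at most $0.01$. Hence we can fix a pair with
$$P(\mathcal E)\ge\tfrac34-2\delta-0.04\ge0.7.$$
From now on, halt at once if $\zeta$ is not incoherent, and halt before any pull that would exceed a budget. This leaves $\mathcal E$ unchanged.

*Step 3: removing direct information.* Define $P'$ and $Q'$ from $P$ and $Q$ by replacing the mean of direct pulls with $2-2\Delta$.

Under $P$, $\mathbb E\langle u_i,z_m\rangle^2=1/h$. Lemma C.4, (10) and $L\le h$ give
$$\mathrm{KL}(P\|P')\le32n_0\Delta^2/h\le6400c_*.$$
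By Pinsker's inequality, $P'(\mathcal E)\ge1/2$.

Condition on a regular draw from $Q$. The direct means under $Q$ and $Q'$ differ by at most $16\Delta$. Since there are at most $n_0$ direct pulls, the likelihood ratio $dQ'/dQ$ has second moment at most $\exp(256n_0\Delta^2)$. Correctness bounds the conditional $Q$-probability of $\mathcal E$ by $\delta$. Cauchy–Schwarz and (10) now give
$$Q'(\mathcal E)\le\delta+\sqrt\delta\exp(128n_0\Delta^2)\le2\delta^{1/3}.$$

Let $\mathcal K$ be the KL divergence from $P'$ to $Q'$ for the joint law of $\zeta$ and the transcript. The event $\mathcal E$ depends only on these. Lemma C.4 and $\delta\le2^{-18}$ imply
$$\mathcal K\ge L/6-\tfrac32\log2\ge L/12.\tag{11}$$

*Step 4: bounding indirect information.* The law of $\zeta$ is the same under $P'$ and $Q'$. Condition on an incoherent $\zeta$; the other values contribute nothing to $\mathcal K$. After subtracting known constants, the informative pulls are of two kinds.

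- Candidate $i$ in a task $m'\ne m$ measures $\langle a,\sqrt h\,u_i\rangle$, with $a=8\Delta z_{m'}/\sqrt h$.
- A probe or a candidate $i'\ne i$ in task $m$ measures $\langle b,\sqrt h\,z_m\rangle$. Here $\sqrt h\,b$ is a coordinate vector or $8\Delta u_{i'}$.

Every other pull has a known law and can be simulated. Incoherence gives $\langle a,b\rangle^2\le C\Delta^2\iota/k^3$. Lemma B.2 therefore yields
$$\mathcal K\le\frac{Cn_1n_2\Delta^2\iota^2}{k^3}\le\frac{C'T^2\Delta^2\iota^2}{Mdk^3}\le C'c_*^2L.$$
For small $c_*$, this contradicts (11). ∎

### B.4 Proofs of Corollary 5.2 and Proposition 5.3

*Proof of Corollary 5.2.* By Lemma B.1 and Markov's inequality, Theorem 5.1 applies with $T=2304\gamma MkL+4F$.

First take $M=2k$. Since $d/\Delta^2\ge C\gamma k$, part (a) gives $F\ge c\,dkL/\Delta^2$. Put $\iota=\log(d/\Delta)$, and let $C_1$ be a constant chosen below. If $k\le C_1\gamma\iota^2L$, this already proves the claim.

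Otherwise, for a small constant $c_1$, set
$$M=\Big\lfloor\frac{c_1dk}{\gamma^2\iota^2L\Delta^2}\Big\rfloor,\qquad\Psi=\frac{dk^2}{\gamma\iota^2\Delta^2}.$$
Then $\lfloor c_1C_1d\rfloor\le M\le dk/\Delta^2$ and $\log(Md)\le3\iota$. For $C_1$ large enough in terms of $c_1$, both hypotheses of part (b) hold. That part gives $T\ge c\sqrt{c_1}\,\Psi$, while $2304\gamma MkL\le2304c_1\Psi$. Choosing $c_1$ small gives $F=\Omega(\Psi)$. Averaging the two lower bounds on $F$ completes the proof. ∎

*Proof of Proposition 5.3.* Split the tasks into $\lfloor\ell/2\rfloor\ge2$ groups, each of size at least $M/\ell$. For each group and each $i\ne1$, form an alternative by adding $2\Delta e_i$ to the parameters in that group.

Each alternative has rank two. Each of its parameter vectors occurs in at least $M/\ell$ tasks, so Assumption 3.1 holds. The best arm changes in the chosen group. As in Theorem 5.1(a), Lemma C.4 forces $\Omega(L/\Delta^2)$ expected pulls of arm $i$ in that group. Sum over groups and arms. ∎

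## C Technical Tools

**Lemma C.1 (Matrix Chernoff; Tropp, 2012).** *Let $X_i$ be independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-pe^{-1/(8R)}$.*

**Lemma C.2.** *Let $K\succ0$ and $A\succeq0$.*

*(i) For all $u,a$, we have $\|u\|^2_{(K^{-1}+A)^{-1}}\le\|u-A^{1/2}a\|_K^2+\|a\|^2$.*

*(ii) If $P,Q\succeq0$ and $\|u\|_K^2\le\|u\|^2_{P+Q}$ on the range of $A$, then*
$$\operatorname{tr}\big(A(K^{-1}+A)^{-1}\big)\le\operatorname{rank}P+\operatorname{tr}(AQ).$$

*Proof.* (i) Write $u^\top\theta=(u-A^{1/2}a)^\top\theta+a^\top A^{1/2}\theta$. Apply Cauchy–Schwarz and maximize over $\|\theta\|_{K^{-1}+A}\le1$.

(ii) The trace equals $\sum_i\tau_i/(1+\tau_i)$, where the $\tau_i$ are the eigenvalues of $A^{1/2}KA^{1/2}$. This matrix is dominated by $A^{1/2}(P+Q)A^{1/2}$. Bound the largest $\operatorname{rank}P$ terms by one each. By Weyl's inequality, the remaining eigenvalues sum to at most $\operatorname{tr}(AQ)$. ∎

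**Lemma C.3 (Sparsify).** *Weights satisfying (2) can be found in expected polynomial time, without pulling any arm.*

*Proof.* Put $W=W(\alpha)$. Independently keep each arm $x$ with probability
$$\pi_x=\min\{1,\,8\log(4d)\,\alpha_x\|x\|^2_{W^{-1}}\},$$
and give a kept arm the weight $\alpha_x/\pi_x$. Then $\mathbb EW(\tilde\alpha)=W$.

After whitening by $W$, each random summand has norm at most $1/(8\log(4d))$. The deterministic summands can be split into pieces of that size. By Lemma C.1, the first condition in (2) fails with probability at most $1/4$. By Markov's inequality, so does each of the other two. All three conditions can be checked, so we repeat until they hold. ∎

**Lemma C.4 (Change of Measure; see Kaufmann et al., 2016).** *For any two laws $P,Q$ and any event $\mathcal E$,*
$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2.$$
*Suppose $P,Q$ are the transcript laws of a procedure that makes boundedly many pulls in two unit-variance Gaussian bandit instances. Then $\mathrm{KL}(P\|Q)$ is half the $P$-expected sum, over its pulls, of the squared differences between the two means.*
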